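# Almost totally monotone set functions are almost belief functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief functions can be axiomatized directly, by the inequalities of total monotonicity, or indirectly, as probabilities of modal formulas. The second route is that of the Łukasiewicz logic FB(MEL, Ł) of Dubois, Godo and Prade. This paper determines what survives of the two descriptions when their axioms are only nearly true. We prove that a normalized $[0,1]$-valued set function satisfying the total monotonicity inequalities of all orders up to $\varepsilon<1$ is uniformly within $4/\ln(1/\varepsilon)$ of a belief function. The bound does not depend on the frame, and it holds on every bounded meet-semilattice. We also prove that, for small $\varepsilon$ and finite frames of unrestricted size, this rate is optimal up to a constant factor. For the axioms of FB(MEL, Ł), the Kalton–Roberts theorem gives a rate linear in $\varepsilon$. The two axiomatizations thus have the same exact models, but differ exponentially in the accuracy they require.

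## 1. Introduction

Logics for belief functions have been designed along two lines. The first takes as axioms the inequalities of Choquet (1954) and Shafer (1976),

$$v(A_1\cup\dots\cup A_n)\ \ge \sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}\,v\Big(\bigcap_{i\in I}A_i\Big),\qquad n\ge2. \tag{B2}$$

This is the approach of Halpern (2003). The second reads the belief in $\varphi$ as the probability of $\Box\varphi$, and postulates only the laws of probability, on a modal language. It was formalized in fuzzy logic by Godo, Hájek and Esteva (2003). Dubois, Godo and Prade (2023) asked which language is appropriate for this purpose. They showed that Łukasiewicz logic over the minimal epistemic logic MEL is enough.

Completeness theorems cannot separate the two approaches, since both describe exactly the belief functions. In a many-valued logic, however, an axiom can be true to degree $1-\varepsilon$. One would like a nearly true theory of belief to describe something that is nearly a belief function. On a finite frame $\Omega$, Möbius inversion gives an error of at most $2^{|\Omega|}\varepsilon$. This factor is doubly exponential in the number of propositional variables.

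Questions of this kind go back to Hyers and Ulam (1952), whose bound for approximately convex functions depends on the dimension. For additive set functions, Kalton and Roberts (1983) obtained a bound linear in $\varepsilon$ and independent of the frame; see Ho and Kania (2026) for recent work on the constant. Their theorem does not extend to the first inequality in the list (B2). Indeed, Chierichetti, Dasgupta and Kumar (2020, Section 5) exhibit an approximately submodular function on $n$ points whose range and whose distance from submodularity are both of order $\log n$. After normalizing and dualizing, it violates 2-monotonicity by $O(1/\log n)$, yet stays at a constant distance from all 2-monotone functions. Chakrabarty and Huang (2012) studied closeness to coverage functions, which are unnormalized plausibility functions, but they count wrong values or negative masses instead of measuring uniform error. We know of no earlier frame-independent bound for (B2).

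Two questions therefore arise. Is total monotonicity stable, although 2-monotonicity is not? If so, at what rate? Both are answered by the following result.

**Main theorem.** *Consider functions $v:2^\Omega\to[0,1]$ with $v(\emptyset)=0$ and $v(\Omega)=1$ that violate no instance of (B2) by more than $\varepsilon$, where $0<\varepsilon<1$.*

1. *For every such $v$ there is a belief function $Bel$ with $|v(A)-Bel(A)|\le 4/\ln(1/\varepsilon)$ for all $A$.*
2. *There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon$, some such $v$ on a finite frame is at uniform distance at least $c/\ln(1/\varepsilon)$ from every belief function.*

The first part rests on a factorization of the linear inequalities valid for belief functions. The second takes more work. It starts from a signed combination of three distributions on matchings, a device that we adapt from Rothvoss (2017) and Göös, Jain and Watson (2018). This gives an example on a non-Boolean lattice, which we then transfer to a power set by a random embedding.

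The paper is organized as follows. Sections 2 and 3 recall the two axiomatizations. Section 4 proves stability, and Section 5 proves that the rate is optimal. Section 6 draws the consequences for FB(MEL, Ł). The conclusion lists some remaining questions.

## 2. Background I: total monotonicity

Let $L$ be a meet-semilattice with least element $0$ and greatest element $1\ne0$. The main example is $L=2^\Omega$. The general case also covers languages without negation, in the spirit of Besnard and Kohlas (1995).

An *assessment* is a map $v:L\to[0,1]$ with $v(0)=0$ and $v(1)=1$. For $n\ge0$ and $a_1,\dots,a_n\le a$, put

$$\nabla v(a;a_1,\dots,a_n)=\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}\,v\Big(a\wedge\bigwedge_{i\in I}a_i\Big).$$

A *belief function* is an assessment for which all these numbers are non-negative.

**Definition 2.1.** The *defect* $\operatorname{def}(v)$ is the least $\varepsilon\in[0,\infty]$ such that all the numbers $\nabla v(a;a_1,\dots,a_n)$ are at least $-\varepsilon$. The *distance* $\operatorname{dist}(v)$ is the infimum of $\sup_a|v(a)-Bel(a)|$ over belief functions $Bel$ on $L$.

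On a Boolean algebra, the defect is exactly the worst violation of (B2). Indeed, (B2) is the case $a=\bigvee_i a_i$. Conversely, for $n\ge1$, appending $a_{n+1}=a\setminus\bigvee_i a_i$ produces an instance of (B2) and lowers $\nabla v$ by $v(a_{n+1})\ge0$.

Suppose now that $L$ is finite. There is a unique signed *mass function* $m$ with $v(a)=\sum_{x\le a}m(x)$. It has total mass $1$, and $m(0)=0$. We write $m(R)=\sum_{x\in R}m(x)$ and $\langle m,f\rangle=\sum_x m(x)f(x)$, and use three further notions.

- $\Box_a$ is the indicator function of $\{x:x\le a\}$. Thus $\Box_a\Box_b=\Box_{a\wedge b}$ and $\langle m,\Box_a\rangle=v(a)$.
- A *region* is a set $\{x\in U:x\le a\}$, where $a\in L$ and $U\subseteq L$ is upward closed.
- A function on $L$ has *weight at most $w$* if it is a constant plus $\sum_a\lambda_a\Box_a$, with $\sum_a|\lambda_a|\le w$.

**Lemma 2.2.** *Let $v$ be an assessment on a finite $L$, with mass function $m$. Then:*

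(i) *$\operatorname{def}(v)$ is the maximum of $-m(R)$ over regions $R$.*

(ii) *$\operatorname{dist}(v)$ is the maximum of $\min_{x\ne0}f(x)-\langle m,f\rangle$ over functions $f$ of weight at most $1$.*

*Proof.* We have $\nabla v(a;a_1,\dots,a_n)=\langle m,\Box_a\prod_i(1-\Box_{a_i})\rangle$, and the product is the indicator of a region. Every region arises in this way, by taking for the $a_i$ all elements below $a$ and outside $U$. This proves (i).

Singletons are regions, so belief functions correspond to probability distributions $m'$ on $L\setminus\{0\}$. Hence

$$\operatorname{dist}(v)=\min_{m'}\ \max_{\sum|\lambda_a|\le1}\Big\langle m'-m,\sum_a\lambda_a\Box_a\Big\rangle .$$

The minimax theorem gives (ii), since adding a constant to $f$ does not change the expression there. ∎

By (ii), $\operatorname{dist}(v)$ is the largest sure gain per unit of total stake against the prices $v$, in the betting scheme of Jaffray (1989).

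## 3. Background II: the logic FB(MEL, Ł)

Take a propositional language with finitely many variables and set of interpretations $\Omega$. The formulas $\Phi,\Psi,\dots$ of MEL (Banerjee and Dubois, 2014) are Boolean combinations of formulas $\Box\varphi$, with $\varphi$ propositional. A model is a non-empty set $E\subseteq\Omega$. It satisfies $\Box\varphi$ when $E\subseteq Mod(\varphi)$.

The logic FB(MEL, Ł) has atoms $P\Phi$, and $B\varphi$ abbreviates $P\Box\varphi$. A *valuation* $\|\cdot\|$ gives the atoms arbitrary values in $[0,1]$. The connectives $\to_L$, $\neg_L$ and $\equiv$ are evaluated by $\min(1,1-x+y)$, $1-x$ and $1-|x-y|$. Besides those of MEL and of Łukasiewicz logic, the axioms are:

- (FP0) $P\Phi$, for each theorem $\Phi$ of MEL;
- (FP1) $P(\Phi\to\Psi)\to_L(P\Phi\to_LP\Psi)$;
- (FP2) $P\neg\Phi\equiv\neg_LP\Phi$;
- (FP3) $P(\Phi\vee\Psi)\equiv\big((P\Phi\to_LP(\Phi\wedge\Psi))\to_LP\Psi\big)$.

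An *$\eta$-model* is a valuation giving every instance of (FP0)–(FP3) a value of at least $1-\eta$. The $0$-models are the probabilities on MEL formulas. Their restrictions to the atoms $B\varphi$ are exactly the belief functions (Dubois, Godo and Prade, 2023, Proposition 4.4).

The following result is needed only in Section 6.

**Theorem 3.1** (Kalton and Roberts, 1983). *Let $F$ be a real function on an algebra of sets, with $F(\emptyset)=0$ and $|F(X\cup Y)-F(X)-F(Y)|\le\delta$ for all disjoint $X,Y$. Then $F$ is uniformly within $45\delta$ of a finitely additive signed measure.*

## 4. Stability of total monotonicity

The idea is to write a valid inequality, after adding a little slack, as the product of an increasing function and a mixture of the functions $\Box_a$. Such a product is a non-negative combination of indicators of regions.

**Proposition 4.1.** *Let $L$ be finite, let $g$ have weight at most $1$ with $\min_{x\ne0}g(x)=0$, and let $\delta>0$. Then $g+\delta=f\cdot q$ on $L\setminus\{0\}$, where $q$ is a convex combination of functions $\Box_a$, and $f$ is non-decreasing on $L$ with*

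$$0\le f\le(1+\delta)e^{1/\delta}.$$

*Proof.* Write $g=\text{constant}+\sum_a\lambda_a\Box_a$ with $\sum_a|\lambda_a|\le1$. Any two values of $g$ differ by at most $1$, so $0\le g\le1$ on $L\setminus\{0\}$. Let $\lambda_a^+=\max(\lambda_a,0)$, and define

$$\alpha=\sum_a\lambda_a^+(1-\Box_a),\qquad q=e^{-\alpha/\delta}=\prod_a\Big(e^{-\lambda_a^+/\delta}+\big(1-e^{-\lambda_a^+/\delta}\big)\Box_a\Big).$$

Expanding the product shows that $q$ is a convex combination of products of functions $\Box_a$. Each such product is again of the form $\Box_b$.

Put $f(0)=0$ and $f(x)=(g(x)+\delta)e^{\alpha(x)/\delta}$ for $x\ne0$. Since $0\le\alpha\le1$, the stated bounds hold.

To check monotonicity, let $0\ne x\le y$ and $\Delta=\alpha(y)-\alpha(x)\ge0$. The terms of $g$ with negative coefficients are non-decreasing, so $g(x)\le g(y)+\Delta$. As $g(y)\ge0$,

$$g(x)+\delta\le(g(y)+\delta)(1+\Delta/\delta)\le(g(y)+\delta)e^{\Delta/\delta}.$$

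This says that $f(x)\le f(y)$. ∎

**Theorem 4.2 (Stability).** *Let $v$ be an assessment on a bounded meet-semilattice, with $\operatorname{def}(v)\le\varepsilon$ and $0<\varepsilon<1$. Then some belief function is uniformly within $4/\ln(1/\varepsilon)$ of $v$.*

*Proof.* First let $L$ be finite. By Lemma 2.2(ii), there is $g$ of weight at most $1$ with $\min_{x\ne0}g(x)=0$ and $\langle m,g\rangle=-\operatorname{dist}(v)$. Factor $g+\delta$ as in Proposition 4.1, and put $M=(1+\delta)e^{1/\delta}$. For each $a$, Lemma 2.2(i) gives

$$\langle m,f\,\Box_a\rangle=\int_0^M m\big(\{x\le a:f(x)>u\}\big)\,du\ \ge\ -\varepsilon M.$$

Averaging with the coefficients of $q$, and using $m(0)=0$, we obtain $\langle m,g+\delta\rangle\ge-\varepsilon M$. That is,

$$\operatorname{dist}(v)\le\delta+\varepsilon(1+\delta)e^{1/\delta}.$$

Take $\delta=2/\ell$, where $\ell=\ln(1/\varepsilon)$. The right-hand side becomes

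$$\frac2\ell\Big(1+(1+\ell/2)e^{-\ell/2}\Big)\le\frac4\ell .$$

Now let $L$ be arbitrary. For each finite subsemilattice $L'$ containing $0$ and $1$, consider the maps $L\to[0,1]$ whose restriction to $L'$ is a belief function within $4/\ell$ of $v$. They form a non-empty closed subset of the compact space $[0,1]^L$. Finitely generated semilattices are finite, so these sets have the finite intersection property. Any common point is the required belief function. ∎

In betting terms, a sure gain of $d>0$ per unit stake, however many events it involves, forces a defect of at least $e^{-4/d}$.

## 5. Optimality of the logarithmic rate

Throughout this section $t$ is a large odd integer, $N=2t$ and $h=(t-3)/2$. We write $[N]=\{1,\dots,N\}$. The aim is an assessment with defect exponentially small in $N$ and distance of order at least $1/N$. There are three steps.

- (S1) On graphs with at least $t$ vertices, we build a signed mass function that is almost non-negative on regions but violates a valid counting inequality.
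- (S2) We embed these graphs at random into a power set, so that regions almost always pull back to regions.
- (S3) We extend the counting inequality to the whole power set, with weight $O(N)$.

### 5.1. A signed mass function on graphs

A *graph* here has a vertex set contained in $[N]$, and graphs are ordered by the subgraph relation. Consider the uniform distributions on the following three classes:

- $\mu_1$, on graphs made of $h+1$ disjoint edges and one isolated vertex;
- $\mu_3$, on graphs made of $h$ disjoint edges and $3$ isolated vertices;
- $\mu_{37}$, on graphs made of $h$ disjoint edges and $37$ isolated vertices.

Define a signed mass function of total mass $1$ by

$$\nu=\tfrac1{75}\,(111\,\mu_1-37\,\mu_3+\mu_{37}).$$

Since $t$ is odd, every graph with at least $t$ vertices satisfies

$$\#\text{edges}+\#\text{isolated vertices}-(h+2)\ \ge\ 0. \tag{1}$$

On the three classes the left-hand side equals $0$, $1$ and $35$. Its mean under $\nu$ is therefore $-2/75$. Nevertheless $\nu$ is almost non-negative on regions. The count of triples in the next proof follows the idea of Rothvoss (2017).

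**Lemma 5.1.** *Let $\gamma=10^{-4}$, let $U$ be an upward closed set of graphs, and let $H$ be any graph. Then $R=\{G\in U:G\subseteq H\}$ satisfies $\nu(R)\ge-e^{-\gamma^2N/16}$.*

*Proof.* Call a pair of elements of $[N]$ *missing* if it is not an edge of $H$.

Suppose first that more than $\gamma\binom N2$ pairs are missing. Draw the edges of a $\mu_3$-random graph in turn, each uniformly among the pairs disjoint from the previous ones. After $i\le\gamma N/8$ draws, at most $2i(N-1)\le\frac\gamma2\binom N2$ pairs have been ruled out. So the next edge is missing with conditional probability at least $\gamma/2$. It follows that

$$\mu_3(R)\le(1-\gamma/2)^{\gamma N/8}\le e^{-\gamma^2N/16},$$

which suffices.

Suppose now that at most $\gamma\binom N2$ pairs are missing. Split the members of $R$ in the support of $\mu_3$ into two sets. Let $R'$ contain those in which some two isolated vertices are adjacent in $H$, and let $R''$ contain the others. Let $F$ have distribution $\mu_3$.

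Join two of the three isolated vertices of $F$, chosen at random. By symmetry the result has distribution $\mu_1$. If $F\in R'$, the result lies in $R$ with probability at least $1/3$. Hence

$$\mu_3(R')\le3\mu_1(R).$$

Alternatively, add to $F$ a random set of $34$ isolated vertices, taken from the $t$ unused ones. The resulting graph $G$ has distribution $\mu_{37}$. Given $G$, the isolated vertices of $F$ form a uniform triple among the $37$ isolated vertices of $G$. Given $F$, the probability that some pair of new vertices is missing is at most

$$\binom{34}2\cdot\gamma\binom N2\Big/\binom t2\ \le\ 561\cdot5\gamma\ <\ \tfrac12 .$$

Assume that $F\in R''$ and that no pair of new vertices is missing. Then $G\in R$. Call a triple of isolated vertices of $G$ *empty* if its three pairs are all missing. An empty triple contains at most one new vertex, so there are at most $1+3\cdot34=103$ of them. The triple of $F$ is one of these. Conditioning on $G$, we obtain

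$$\tfrac12\,\mu_3(R'')\le\frac{103}{\binom{37}3}\,\mu_{37}(R)\le\tfrac1{74}\,\mu_{37}(R).$$

Thus $\mu_3(R)\le3\mu_1(R)+\mu_{37}(R)/37$, that is, $\nu(R)\ge0$. ∎

### 5.2. A random embedding into a power set

Inequality (1) needs the hypothesis that there are at least $t$ vertices. In a power set all subsets are available, so this hypothesis has to be enforced by a penalty of small weight. We replace each vertex by a large random set of *sites*. We then introduce *blocks* of sites, in such a way that many blocks necessarily cover many sites.

Put $\tau=\frac12-N^{-2}$.

**Lemma 5.2.** *Fix $N$ and $r\ge2$. For all large $Q$ there is a family $\mathcal B$ of $r$-element subsets of $[Q]$ such that:*

(i) *$|\mathcal B|\ge\frac12Q\tau^{-r}$;*

(ii) *distinct members of $\mathcal B$ share at most one element;*

(iii) *every subset of $[Q]$ of size at most $\tau Q$ contains at most $4Q$ members of $\mathcal B$.*

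*Proof.* Draw $M=\lfloor Q\tau^{-r}\rfloor$ independent uniform $r$-tuples from $[Q]$. A given set of size at most $\tau Q$ contains $4Q$ or more of them with probability at most

$$\binom M{4Q}\tau^{4rQ}\le(e/4)^{4Q}\le4^{-Q}.$$

So (iii) fails with probability at most $2^{-Q}$.

The expected number of tuples with a repeated entry is at most $Mr^2/Q$. The expected number of pairs of tuples sharing two distinct entries is at most $M^2r^4/Q^2$. Both are bounded as $Q\to\infty$. By Markov's inequality, some outcome satisfies (iii) and has only boundedly many offending tuples. Delete them. ∎

The elements of $[Q]$ are the sites, and the members of $\mathcal B$ are the blocks. Put

$$\pi=2^{-r},\qquad J=\Big\lfloor\log_2\frac{(2\tau)^{-r}}{32N}\Big\rfloor .$$

Since $2\tau<1$, the integer $J$ grows linearly with $r$. Perform the following experiment.

1. Choose $p$ uniformly from $\{2^{-1},\dots,2^{-J}\}$.
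2. Give each site an independent uniform colour in $[N]$.
3. Select each block independently with probability $p$.

For a $t$-element set $T\subseteq[N]$, let $\mathcal B_T$ be the set of selected blocks all of whose sites have colours in $T$.

Call an outcome *regular* if every colour class has size between $(1-N^{-2})Q/N$ and $(1+N^{-2})Q/N$, and $|\mathcal B_T|\ge8NQ$ for every $T$.

Call an outcome *tame for* $W\subseteq\mathcal B$ if there is $V_0\subseteq[N]$ such that, for every $t$-element set $T$,

$$\mathcal B_T\cap W=\emptyset\iff T\subseteq V_0 .$$

Tameness says that forbidding the blocks in $W$ amounts to forbidding some colours. The random choice of the scale $p$ is what makes this likely for every $W$.

**Lemma 5.3.** *If $r$ is large enough in terms of $N$, and $Q$ is large enough in terms of both, then:*

(i) *the outcome is regular with probability at least $1/2$;*

(ii) *for each $W\subseteq\mathcal B$, the outcome is tame for $W$ with probability at least $1-2^{-N}$.*

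*Proof.* Fix $p$ and $T$. Let $W'\subseteq\mathcal B$ be a family in which each site lies in at most $D$ blocks, and let $X=|\mathcal B_T\cap W'|$. A block belongs to $\mathcal B_T$ with probability $p\pi$. These events are independent for disjoint blocks. For distinct intersecting blocks, their joint probability is $2p^2\pi^2$ by Lemma 5.2(ii). Hence

$$\mathbb EX=p\pi|W'|,\qquad \operatorname{Var}X\le(1+2rp\pi D)\,\mathbb EX. \tag{2}$$

(i) Take $W'=\mathcal B$. Then $\mathbb EX\ge16NQ$ by the choice of $J$, and Lemma 5.2(ii) allows $D=Q/(r-1)$. Chebyshev's inequality gives

$$\Pr(X<8NQ)\le\frac{4(1+4\pi Q)}{16NQ}\le\frac1Q+2^{-r}.$$

There are at most $2^N$ sets $T$. A union bound, together with the law of large numbers for the colour classes, proves (i).

(ii) Put $K=8^N$. For a given $p$, call a site *heavy* if it lies in at least $K/(p\pi)$ blocks of $W$. Let $S_p$ be the set of heavy sites, let $W_p$ consist of the blocks of $W$ without heavy sites, and put $\beta_p=p\pi|W_p|$. Say that $T$ is *hit* if $\mathcal B_T\cap W\ne\emptyset$.

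Fix $T$ and a heavy site, and condition on its colour being in $T$. The blocks through this site are otherwise disjoint. They therefore belong to $\mathcal B_T$ independently, each with probability $2p\pi$. Consequently

$$\Pr(\text{this site has its colour in }T\text{, and }T\text{ is not hit})\le e^{-2K}. \tag{3}$$

We distinguish three cases for $p$.

*Case 1: $|S_p|\ge K$.* Choose $K$ heavy sites. By (3), a given $T$ fails to be hit with probability at most $2^{-K}+Ke^{-2K}\le2/K$. If every $T$ is hit, the outcome is tame with $V_0=\emptyset$.

*Case 2: $\beta_p\ge3rK^2$.* Apply (2) to $W_p$, with $D=K/(p\pi)$. A given $T$ fails to be hit with probability at most $(1+2rK)/\beta_p\le1/K$. Again we take $V_0=\emptyset$.

*Case 3: $|S_p|<K$ and $\beta_p\le1/K$.* Let $V_0$ be the set of colours that no heavy site receives. By (3), the probability that $T\not\subseteq V_0$ and $T$ is not hit is at most $Ke^{-2K}\le1/K$. If $T\subseteq V_0$ and $T$ is hit, then $\mathcal B_T$ meets $W_p$. This has probability at most $\beta_p\le1/K$.

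In each of these cases, tameness fails with conditional probability at most $2^N\cdot2/K=2\cdot4^{-N}$.

The remaining values of $p$ satisfy $|S_p|<K$ and $1/K<\beta_p<3rK^2$. The sets $S_p$ are nested, so at most $K$ different ones have size less than $K$. As long as $S_p$ is unchanged, so is $W_p$, and $\beta_p$ is proportional to $p$. The remaining values of $p$ therefore have total probability at most

$$\frac{K\big(1+\log_2(3rK^3)\big)}{J}.$$

This tends to $0$ as $r\to\infty$, uniformly in $W$ and $Q$, which proves (ii). ∎

Fix such $r$ and $Q$. A *patch* is any set of at most $2(1+N^{-2})Q/N$ sites. Let the frame $\Omega$ be the disjoint union of the set of sites, the set of patches and the set of blocks.

Given a regular outcome and a graph $G$ with at least $t$ vertices, let $\iota(G)\subseteq\Omega$ consist of:

- all sites whose colour is a vertex of $G$;
- for each edge $uu'$ of $G$, the patch formed by the sites of colour $u$ or $u'$;
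- all blocks in $\mathcal B_T$, for every $t$-element set $T$ of vertices of $G$.

The map $\iota$ is order preserving. Let $m$ be the image of $\nu$ under $\iota$, averaged over the experiment conditioned on regularity. It has total mass $1$.

**Proposition 5.4.** *Every region $R$ of $2^\Omega$ satisfies $m(R)\ge-\varepsilon_N$, where $\varepsilon_N=e^{-\gamma^2N/16}+2^{1-N}$.*

*Proof.* Let $R=\{E\in U:E\subseteq A\}$, and let $W$ be the set of blocks outside $A$. Consider a regular outcome that is tame for $W$, with associated set $V_0$.

Define a graph $H$ as follows. Its vertices are the colours in $V_0$ all of whose sites belong to $A$. Two of them are adjacent if their patch belongs to $A$. Every vertex of a graph with at least $t$ vertices lies in a $t$-element set of its vertices. So for such graphs,

$$\iota(G)\subseteq A\iff G\subseteq H .$$

Moreover, $\iota^{-1}(U)$ is upward closed. Lemma 5.1 now gives $\nu(\iota^{-1}(R))\ge-e^{-\gamma^2N/16}$.

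By Lemma 5.3, the regular outcomes that are not tame for $W$ have conditional probability at most $2^{1-N}$. For those we use the trivial bound $\nu(\iota^{-1}(R))\ge-1$. ∎

### 5.3. Extending the counting inequality

Say that a site covers itself, and that a patch or a block covers the sites it contains. For $E\subseteq\Omega$, define:

- $s(E)$, equal to $N/Q$ times the number of sites covered by members of $E$;
- $s'(E)$, equal to $N/Q$ times the number of sites covered by patches in $E$;
- $k(E)$ and $z(E)$, the numbers of patches and of blocks in $E$.

Put $\psi(k)=N\big(1-(1-1/N)^{k-h-1}\big)$, and

$$g(E)=\psi(k(E))+s(E)-s'(E)-1+2N\Big(1-\frac1{8Q}\Big)^{z(E)} .$$

The last term is the penalty for covering too few sites. The other terms imitate (1).

**Lemma 5.5.** *The function $g$ has the following properties:*

(i) *it has weight at most $6N$;*

(ii) *$-2/N\le g(E)\le4N$ for every $E\subseteq\Omega$;*

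(iii) *$\langle m,g\rangle\to-2/75$ as $N\to\infty$.*

*Proof.* We have $\psi(h+1)=0$, $\psi(h+2)=1$ and $\psi(h)=-N/(N-1)$. Since $h+1\le N/4$, we also have $(1-1/N)^{-h-1}\le2$. Hence $0<\psi(k+1)-\psi(k)\le2$ for all $k\ge0$, and $-N/2\le\psi(k)\le N$.

(i) The indicator that a given site is not covered has the form $\Box_A$. The same holds for covering by patches. So $s$ and $s'$ each have weight at most $N$.

For $C\subseteq\Omega$ and $0\le y\le1$, the function $E\mapsto y^{|E\cap C|}$ is the expectation of $\Box_{\Omega\setminus C'}$, where $C'$ contains each element of $C$ independently with probability $1-y$. It thus has weight at most $1$. So the first and last terms of $g$ each have weight at most $2N$.

(ii) We always have $0\le s-s'\le N$, and the upper bound follows. For the lower bound there are three cases.

If $k(E)\ge h+2$, then $\psi(k(E))\ge1$, so $g(E)\ge0$.

If $s(E)\le t-1/N$, then at most $\tau Q$ sites are covered, and $z(E)\le4Q$ by Lemma 5.2(iii). The last term of $g$ is then at least $N$. So $g(E)\ge-N/2-1+N\ge0$.

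Otherwise $k=k(E)\le h+1$ and $s(E)>t-1/N$. The bound on the size of patches gives $s'(E)\le2k+1/N$. Since $t-1=2(h+1)$,

$$g(E)\ \ge\ -2(h+1-k)+\Big(t-\frac1N\Big)-\Big(2k+\frac1N\Big)-1\ =\ -\frac2N .$$

(iii) Let $E=\iota(G)$ for a regular outcome. Then $k(E)$ is the number of edges of $G$, and $s(E)-s'(E)$ is within $1/N$ of its number of isolated vertices. The last term of $g$ is at most $2Ne^{-N}$. So on the three classes of Section 5.1, $g(\iota(G))$ tends uniformly to $0$, $1$ and $35$. The limit of $\langle m,g\rangle$ is therefore $(-37+35)/75$. ∎

It remains to bring the values of the set function into $[0,1]$. By Proposition 5.4, applied to $\{E:E\subseteq A\}$ and to its complement,

$$-\varepsilon_N\le\langle m,\Box_A\rangle\le1+\varepsilon_N\qquad\text{for all }A\subseteq\Omega. \tag{4}$$

Enlarge $\Omega$ to a frame $\Omega'$ whose size is a power of two and which contains a new point $*$. Let $m^*$ be the image of $m$ under $E\mapsto E\cup\{*\}$. With $\delta_E$ denoting the unit mass at $E$, put

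$$m'=\frac{m^*+\varepsilon_N\,\delta_{\{*\}}+\varepsilon_N\,\delta_{\Omega'}}{1+2\varepsilon_N},\qquad v(A)=\langle m',\Box_A\rangle .$$

By (4), $v$ is an assessment on $2^{\Omega'}$. Regions pull back to regions under $E\mapsto E\cup\{*\}$, so $\operatorname{def}(v)\le\varepsilon_N$.

The function $g'(E)=g(E\cap\Omega)$ has weight at most $6N$ and is at least $-2/N$. Since $N\varepsilon_N\to0$, we still have $\langle m',g'\rangle\to-2/75$. By Lemma 2.2(ii), for large $N$,

$$\operatorname{dist}(v)\ \ge\ \frac{2/75-o(1)}{6N}\ \ge\ \frac1{250N}.$$

Finally, given a small $\varepsilon$, choose the least admissible $N$ with $\varepsilon_N\le\varepsilon$. Then $N=O(\ln(1/\varepsilon))$. We have proved the following result.

**Theorem 5.6 (Optimality).** *There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some assessment $v$ on the subsets of a finite frame satisfies*

$$\operatorname{def}(v)\le\varepsilon\qquad\text{and}\qquad\operatorname{dist}(v)\ge\frac c{\ln(1/\varepsilon)} .$$

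*The frame can be taken to be the set of interpretations of a propositional language with finitely many variables.*

## 6. Reasoning with nearly true axioms

We now return to the language of Section 3. Stability of the probabilistic axioms is a direct application of the Kalton–Roberts theorem.

**Proposition 6.1.** *Every $\eta$-model of FB(MEL, Ł) is within $1000\eta$ of a $0$-model, uniformly on the atoms $P\Phi$.*

*Proof.* We may assume $\eta<1/1000$. Write $\mu(\Phi)=\|P\Phi\|$. By (FP0) and (FP1), $\mu(\Phi)\le\mu(\Psi)+2\eta$ whenever $\Phi\to\Psi$ is a theorem of MEL. By (FP0) and (FP2), $\mu(\Phi)\le2\eta$ whenever $\Phi$ is refutable.

Let $\Phi$ and $\Psi$ be incompatible. Then $\mu(\Phi\wedge\Psi)\le2\eta$, and $\mu(\Phi)+\mu(\Psi)\le1+3\eta$ by the first inequality and (FP2). So (FP3) yields

$$|\mu(\Phi\vee\Psi)-\mu(\Phi)-\mu(\Psi)|\le4\eta .$$

For each non-empty set $X$ of MEL models, choose a formula defining it, and let $F(X)$ be its $\mu$-value. Put $F(\emptyset)=0$. Then $\mu$ is within $2\eta$ of $F$, and $F$ satisfies the hypothesis of Theorem 3.1 with $\delta=6\eta$. Hence $F$ is within $270\eta$ of a signed measure $\rho$ on the finite set of MEL models.

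Since $0\le F\le1$ and (FP0) holds up to $\eta$, the negative part of $\rho$ has mass at most $270\eta$. For the same reasons, the mass of its positive part is within $271\eta$ of $1$. The normalized positive part is thus a probability within $(2+270+270+271)\eta$ of $\mu$. ∎

For an assessment $v$ on $2^\Omega$, let $\operatorname{def}_{\rm MEL}(v)$ be the infimum of the $\eta$ for which some $\eta$-model satisfies $\|B\varphi\|=v(Mod(\varphi))$ for all $\varphi$.

**Theorem 6.2.** *For every language with finitely many variables and every assessment $v$ on $2^\Omega$,*

$$\tfrac1{1000}\operatorname{dist}(v)\le\operatorname{def}_{\rm MEL}(v)\le4\operatorname{dist}(v).$$

*Consequently, the supremum of $\operatorname{def}_{\rm MEL}(v)$ over all such languages and all $v$ with $\operatorname{def}(v)\le\varepsilon$ is $\Theta(1/\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* The first inequality follows from Proposition 6.1. For the second, take a $0$-model of a belief function nearest to $v$, and reset each atom $B\varphi$ to $v(Mod(\varphi))$. An instance of (FP0)–(FP3) has at most four occurrences of atoms, and $\to_L$, $\neg_L$ and $\equiv$ are $1$-Lipschitz in each argument. Its value therefore drops by at most $4\operatorname{dist}(v)$. The last assertion follows from Theorems 4.2 and 5.6. ∎

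Suppose that one wants to guarantee, on all finite frames, a distance of at most $d$ from the belief functions, with $d$ small. An accuracy proportional to $d$ in the axioms of FB(MEL, Ł) is enough. For (B2), the accuracy that is necessary and sufficient is $\exp(-\Theta(1/d))$.

## 7. Conclusions

We have shown that the Choquet–Shafer characterization of belief functions is stable independently of the frame, and we have found the rate up to a constant factor. This gives a quantitative reason for using the modal layer of FB(MEL, Ł). The best degree to which its axioms can be satisfied measures the distance to the belief functions within constant factors, whereas (B2) can understate that distance exponentially. Table 1 summarizes the situation.

| Axioms, true up to $\varepsilon$ | Worst distance to an exact model, over all finite frames | Source |
|---|---|---|
| Additivity | $O(\varepsilon)$ | Kalton and Roberts (1983) |
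| (FP0)–(FP3) over MEL | $O(\varepsilon)$ | Proposition 6.1 |
| 2-monotonicity | does not tend to $0$ | Chierichetti et al. (2020) |
| Total monotonicity | $\Theta(1/\ln(1/\varepsilon))$ | Theorems 4.2 and 5.6 |

*Table 1. Stability of axioms for normalized $[0,1]$-valued set functions.*

Some questions are left open. Our two constants are far apart, and we do not know whether the worst distance multiplied by $\ln(1/\varepsilon)$ has a limit. The frames of Section 5 are very large, so the joint dependence on $\varepsilon$ and $|\Omega|$ remains to be determined. Finally, we have only shown that the assessments of Theorem 5.6 are monotone up to $\varepsilon$. We do not know whether the rate improves when the inequalities of low order are required to hold exactly.
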